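\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}

\newcommand{\bbr}{\mathbb R}
\newcommand{\bbe}{\mathbb E}
\newcommand{\bbp}{\mathbb P}
\newcommand{\bbsd}{{\mathbb S^{d-1}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\pa}{\partial}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Mean-field optimal control on the sphere: a short proof]{A short proof of the mean-field optimal control limit for diffusive swarming particles on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

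\begin{abstract}
We give a short proof of a theorem of Jung and Kim on a controlled consensus model with positive diffusion on the unit sphere. The theorem says that the $N$-particle Liouville problem has optimal controls, that its first marginal converges in $L^1$ to the mean-field density at the rate $\mathcal O(1/\sqrt N)$, and that weak limits of its optimal controls are optimal for the mean-field problem. The proof rests on one energy inequality for the linear Fokker--Planck equation and one test function in the Liouville equation. It uses neither relative entropy nor coupling, and it never differentiates the controls. It applies to any weakly closed set of uniformly bounded controls, with square-integrable targets and factorized square-integrable initial densities.
\end{abstract}


\maketitle

\section{Introduction}

A large group of aligning agents can be described by the joint law of all its members or, approximately, by a mean-field equation for a single density. When the group is steered at a cost, each description has its own optimal control problem, and one wants to know that the two problems agree for large populations. Jung and Kim \cite{JK} recently treated this question for a noisy version of the consensus model on the unit sphere from \cite{Lo09,O06}. The purpose of this paper is to give a simpler proof of their main theorem.

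We begin with the macroscopic model. Fix $d\ge2$, $T>0$ and $\sigma>0$, and give $\bbsd$ its normalized surface measure $d\omega$. We identify a density with the corresponding measure and write $\la\nu,\varphi\ra:=\int\varphi\,d\nu$. A control is a pair $u=(\Psi,\kappa)$ of functions of $(t,\omega)$, where $\Psi$ is a skew-symmetric $d\times d$ matrix and $\kappa$ is a scalar. To a measure $\nu$ on $\bbsd$ it assigns the tangent vector field
\[
v[\nu](t,\omega):=\Psi(t,\omega)\omega+\kappa(t,\omega)\bbp(\omega)m[\nu],
\qquad m[\nu]:=\int_\bbsd\omega_*\,d\nu(\omega_*),
\]
where $\bbp(\omega):=I-\omega\otimes\omega$. The mean-field equation is
\begin{equation}\label{MF}
\pa_tf+\nabla\cdot\big(v[f]f\big)=\sigma\Delta f,\qquad f(0)=f_0.
\end{equation}
Let $z\in L^2((0,T)\times\bbsd)$ be a target with a prescribed terminal value $z(T)\in L^2(\bbsd)$, and let $\alpha,\beta,\lambda_1,\lambda_2\ge0$. The cost of $u$ is
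\[
\cJ(u):=G(f[u])+R(u),
\]
where $f[u]$ solves \eqref{MF}, and the tracking error $G$ and the control effort $R$ are
\begin{align*}
G(g)&:=\frac\alpha2\int_0^T\|g(t)-z(t)\|_{L^2}^2\,dt+\frac\beta2\|g(T)-z(T)\|_{L^2}^2,\\
R(u)&:=\frac12\int_0^T\big(\lambda_1\|\Psi(t)\|_{L^2}^2+\lambda_2\|\kappa(t)\|_{L^2}^2\big)\,dt.
\end{align*}
We minimize over a nonempty set $\cA$ of controls such that, for some $B>0$,
\begin{equation}\label{adm}
\begin{gathered}
\cA\text{ is weakly closed in }L^2((0,T)\times\bbsd),\\
|\Psi|+|\kappa|\le B\ \text{ a.e. for every }(\Psi,\kappa)\in\cA.
\end{gathered}
\end{equation}
Such a set is compact and metrizable in the weak topology of $L^2$.

In the microscopic model, $N$ particles $\omega_1,\dots,\omega_N$ are subject to independent spherical noises and follow the field generated by their empirical measure $\mu^N:=\frac1N\sum_{k=1}^N\delta_{\omega_k}$. Their joint density $f^N=f^N[u]$ is governed by the Liouville equation
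\begin{equation}\label{LV}
\pa_tf^N+\sum_{i=1}^N\nabla_{\omega_i}\cdot\big(v[\mu^N](t,\omega_i)f^N\big)=\sigma\sum_{i=1}^N\Delta_{\omega_i}f^N,
\qquad f^N(0)=f_0^{\otimes N}.
\end{equation}
The microscopic cost is computed from the first marginal:
\[
\cJ_N(u):=G(f^{N;1}[u])+R(u),\qquad f^{N;1}:=\int_{(\bbsd)^{N-1}}f^N\,d\omega_2\cdots d\omega_N.
\]
Throughout, a solution is a distributional solution in $C([0,T];L^2)\cap L^2(0,T;H^1)$.

Mean-field limits of optimal control problems were studied by Fornasier and Solombrino \cite{FS14}. On the circle, the present problem was posed in \cite{SBB}, and its particle approximation was justified by Chen, Wang and Zhidkova \cite{CWZ}, whose scheme \cite{JK} follows. Both \cite{CWZ} and \cite{JK} obtain compactness from the equations for the first two marginals. They bound the second marginal in $L^2(0,T;H^1)$, and then bound the first in $L^\infty(0,T;H^1)$ by differentiating the controls and interpolating. Both obtain the mean-field limit by relative entropy. In \cite{CWZ} the entropy estimate is closed with the large deviation bound of Jabin and Wang \cite{JW18}. In \cite{JK} it is closed by extending the particle system to $\bbr^d$ and applying Sznitman's coupling \cite{S91}. For bounded interactions in Euclidean space there are also proofs by Girsanov's theorem \cite{Ja19,La18}, which again rely on large deviations or exponential moments.

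We replace these steps by two observations.
\begin{itemize}
\item The densities $f^N$, $f^{N;1}$ and $f$ all solve linear Fokker--Planck equations with bounded drifts, and for the last two the bound is $B$. One energy inequality shows that the solution of such an equation depends continuously on the drift in the weak topology. This supplies all the compactness we need.
\item Let $\phi$ solve the backward heat equation, and test \eqref{LV} with
\[
\la\mu^N-f,\phi\ra^2-\frac1N\la\mu^N,\phi^2\ra .
\]
The diffusion terms cancel exactly. The Cauchy--Schwarz inequality then gives a closed inequality for the mean-square error of $\mu^N$ on bounded test functions. The only fact needed from probability is the formula for the variance of a sample mean.
\end{itemize}

Several ingredients have a history. Testing the empirical measure with the heat semigroup and applying a singular Gr\"onwall lemma is the mild formulation approach; see Bechtold and Coppini \cite{BC}, who work in negative Sobolev spaces with smooth kernels, and \cite{ORT} for mollified empirical measures. Taking the supremum over bounded test functions outside the expectation is customary for particle filters \cite{RvH}. Subtracting a diagonal term is familiar from modulated energies \cite{RS}, and describing a marginal by a conditionally averaged drift is the idea of Gy\"ongy's mimicking theorem \cite{Gy86}. The comparison of $\cJ_N$ with $\cJ$ along arbitrary sequences of controls comes from \cite{CWZ,JK}. No result of these papers is used below. Our contribution is the combination, which proves the following form of \cite[Theorem 1.1]{JK}.

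\begin{theorem}\label{T1.1}
Let $\sigma>0$, let $f_0\in L^2(\bbsd)$ be a probability density, and let $\cA\neq\emptyset$ satisfy \eqref{adm}. Then \eqref{MF} and \eqref{LV} have unique solutions for every $u\in\cA$, and the following assertions hold.
\begin{enumerate}
\item (Microscopic optimal controls) For every $N\ge1$, the functional $\cJ_N$ has a minimizer $u^N\in\cA$.
\item (Mean-field limit) There is a constant $C=C(d,B,\sigma,T)$ such that, for all $N\ge1$ and $u\in\cA$,
\[
\sup_{0\le t\le T}\big\|f^{N;1}[u](t)-f[u](t)\big\|_{L^1(\bbsd)}\le\frac C{\sqrt N}.
\]
\item (Mean-field optimal controls) Every sequence of minimizers $(u^N)_{N\ge1}$ has a weak accumulation point, and each such point $\bar u\in\cA$ satisfies
\[
\cJ(\bar u)=\min_\cA\cJ=\lim_{N\to\infty}\min_\cA\cJ_N.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The setting of \cite{JK} is a special case. There the density $f_0$ is the trace of a function in $H^{3/2}(\bbr^d)$, so it lies in $L^2(\bbsd)$. The admissible controls are those for which $\kappa$ and the entries of $\Psi$ have norm at most $M$ in $L^\infty(0,T;W^{1,q}(\bbsd))$, and the proof there requires $q>d-1$. This set is bounded in $L^\infty$ by Sobolev embedding. It is closed in $L^2$: a convergent sequence has a subsequence converging in $L^2(\bbsd)$ for a.e.\ $t$, and closed balls of $W^{1,q}(\bbsd)$ are closed in $L^2(\bbsd)$. Being convex, it is weakly closed, so \eqref{adm} holds. Finally, weak-$*$ accumulation points in $L^\infty(0,T;W^{1,q})$ are weak accumulation points in $L^2$.
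\end{remark}

\begin{remark}
The model is introduced in \cite{JK} with $\sigma\ge0$, but the estimates there divide by $\sigma$, so $\sigma>0$ is an implicit hypothesis. We make no claim for $\sigma=0$, where the state need not remain a density. For example, on the circle a drift equal to $-\varepsilon\operatorname{sgn}(\theta)|\theta|^\gamma$ near $\theta=0$ and smooth elsewhere lies in $W^{1,q}$ if $1-1/q<\gamma<1$, and it collapses an interval to a point in finite time.
\end{remark}

Section \ref{sec:2} collects the facts on linear equations that we use. Section \ref{sec:3} proves the three assertions in order.

\section{Preliminaries}\label{sec:2}

This section contains the compactness lemma and two classical inequalities, with their proofs.

\subsection{The linear Fokker--Planck equation}

Let $X=(\bbsd)^n$ and let $\rho_0\in L^2(X)$ be a probability density. For a bounded measurable tangent field $b$ on $(0,T)\times X$, consider
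\begin{equation}\label{FP}
\pa_t\rho+\nabla\cdot(b\rho)=\sigma\Delta\rho,\qquad\rho(0)=\rho_0.
\end{equation}
The form $(\rho,\psi)\mapsto\int_X(\sigma\nabla\rho-b\rho)\cdot\nabla\psi$ is measurable in time. Uniformly in time, it is bounded on $H^1$ and becomes coercive when a multiple of the $L^2$ product is added. For such forms, the theorem of J.-L. Lions \cite[Theorem 10.9]{Br} gives exactly one solution
\[
\rho=\rho[b]\in C([0,T];L^2)\cap L^2(0,T;H^1),\qquad\pa_t\rho\in L^2(0,T;H^{-1}).
\]
Testing with $1$ shows that mass is conserved. Testing with the negative part $\rho_-$ gives $\frac d{dt}\|\rho_-\|_{L^2}^2\le\frac1{2\sigma}\|b\|_{L^\infty}^2\|\rho_-\|_{L^2}^2$, so $\rho_-=0$. Thus each $\rho(t)$ is a probability density. For Lipschitz maps $\Phi:[0,t]\to C^2(X)$, the equation gives
\begin{equation}\label{weak}
\la\rho(t),\Phi_t\ra-\la\rho_0,\Phi_0\ra=\int_0^t\big\la\rho(s),(\pa_s+b\cdot\nabla+\sigma\Delta)\Phi_s\big\ra\,ds.
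\end{equation}

Let $\cB_K$ be the set of tangent fields with $|b|\le K$ a.e., equipped with the weak topology of $L^2((0,T)\times X)$. It is convex, compact and metrizable.

\begin{lemma}\label{L:comp}
The map $b\mapsto\rho[b]$ is continuous from $\cB_K$ to $C([0,T];L^2(X))$ with its norm topology. In particular, its image is compact.
\end{lemma}

\begin{proof}
For $\Lambda\ge0$, let $Q_\Lambda$ be the orthogonal projection onto the eigenspaces of $-\Delta$ with eigenvalue at least $\Lambda$. Then $Q_0=I$, and $I-Q_\Lambda$ has finite rank. Test \eqref{FP} with $Q_\Lambda\rho$ and apply Young's inequality to the drift term:
\begin{equation}\label{energy}
\frac d{dt}\|Q_\Lambda\rho\|_{L^2}^2+\sigma\|\nabla Q_\Lambda\rho\|_{L^2}^2\le\frac{K^2}\sigma\|\rho\|_{L^2}^2.
\end{equation}
For $\Lambda=0$, this bounds $\rho[b]$ in $C([0,T];L^2)\cap L^2(0,T;H^1)$, uniformly in $b\in\cB_K$. For $\Lambda>0$, we insert $\|\nabla Q_\Lambda\rho\|_{L^2}^2\ge\Lambda\|Q_\Lambda\rho\|_{L^2}^2$ in \eqref{energy} and integrate to get
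\[
\sup_{0\le t\le T}\|Q_\Lambda\rho(t)\|_{L^2}^2\le\|Q_\Lambda\rho_0\|_{L^2}^2+\frac C\Lambda,
\]
with $C$ independent of $b$ and $\Lambda$. The right-hand side tends to zero as $\Lambda\to\infty$. By \eqref{weak} with $\Phi$ an eigenfunction, the finitely many Fourier coefficients of $(I-Q_\Lambda)\rho$ are bounded and Lipschitz in time, uniformly in $b$. The Arzel\`a--Ascoli theorem therefore shows that $\{\rho[b]:b\in\cB_K\}$ is precompact in $C([0,T];L^2)$.

Now let $b_j\rightharpoonup b$ in $\cB_K$, and let $\rho$ be the limit in $C([0,T];L^2)$ of a subsequence of $\rho[b_j]$. Then $\rho\in L^2(0,T;H^1)$ by the uniform bound, and $b_j\rho[b_j]\to b\rho$ in distributions along the subsequence. Hence $\rho$ solves \eqref{FP}, and $\rho=\rho[b]$ by uniqueness. It follows that the whole sequence converges to $\rho[b]$.
\end{proof}

\subsection{The heat flow on the unit sphere}

The next estimate is the usual gradient bound under nonnegative curvature; compare \cite[Section 4.7]{BGL}.

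\begin{lemma}\label{L:heat}
If $\varphi\in C^\infty(\bbsd)$ and $|\varphi|\le1$, then $h(t):=e^{\sigma t\Delta}\varphi$ satisfies
\[
h^2+2\sigma t|\nabla h|^2\le1.
\]
\end{lemma}

\begin{proof}
We have $(\pa_t-\sigma\Delta)h^2=-2\sigma|\nabla h|^2$, while Bochner's formula on $\bbsd$ reads
\[
(\pa_t-\sigma\Delta)|\nabla h|^2=-2\sigma\big(|\nabla^2h|^2+(d-2)|\nabla h|^2\big)\le0.
\]
Hence $(\pa_t-\sigma\Delta)(h^2+2\sigma t|\nabla h|^2)\le0$, and the maximum principle applies.
\end{proof}

The resulting singularity $t^{-1/2}$ is handled by a standard variant of Gr\"onwall's lemma.

\begin{lemma}\label{L:gr}
Let $a,c>0$, and let $W:[0,T]\to[0,\infty)$ be bounded and measurable with
\[
W(t)\le a+c\int_0^t\frac{W(s)}{\sqrt{t-s}}\,ds,\qquad0\le t\le T.
\]
Then $W(t)\le2ae^{4\pi c^2t}$.
\end{lemma}

\begin{proof}
Put $r:=4\pi c^2$ and $A:=\sup_te^{-rt}W(t)<\infty$. Then $A\le a+cA\sqrt{\pi/r}=a+A/2$.
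\end{proof}

\section{The microscopic and mean-field optimal control problems}\label{sec:3}

From now on, the hypotheses of Theorem \ref{T1.1} are in force. Since $|m[\nu]|\le1$ for a probability measure $\nu$, we have
\begin{equation}\label{vB}
|v[\nu]|\le B\qquad\text{for every $u\in\cA$ and every probability measure $\nu$.}
\end{equation}
We first check that the states exist.

\begin{proposition}\label{P:wp}
Let $u\in\cA$. Equation \eqref{LV} has a unique solution, and this solution is symmetric in $\omega_1,\dots,\omega_N$. Equation \eqref{MF} has a solution. All solutions of either equation are probability densities at each time.
\end{proposition}

\begin{proof}
Equation \eqref{LV} is \eqref{FP} on $(\bbsd)^N$ with a drift in $\cB_{\sqrt NB}$, and symmetry follows from uniqueness. For \eqref{MF}, take $X=\bbsd$ and $\rho_0=f_0$. By \eqref{vB} and Lemma \ref{L:comp}, $b\mapsto v[\rho[b]]$ is a continuous map of the compact convex set $\cB_B$ into itself. It has a fixed point $b$ by the Schauder--Tychonoff theorem, and $\rho[b]$ solves \eqref{MF}. Any solution $f$ of \eqref{MF} solves \eqref{FP} with the bounded drift $v[f]$, so it is a probability density.
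\end{proof}

Uniqueness for \eqref{MF} will be a consequence of Section \ref{sec:3.2}.

\subsection{Proof of Theorem \ref{T1.1}(1)}\label{sec:3.1}

The drift $(v[\mu^N](t,\omega_i))_{i=1}^N$ in \eqref{LV} is a bounded linear function of $u$ with respect to the $L^2$ norms, so it is weakly continuous in $u$. By Lemma \ref{L:comp}, the map $u\mapsto f^N[u]$ is continuous from $\cA$, with its weak topology, to $C([0,T];L^2)$. Taking the marginal is a contraction in $L^2$, and $G$ is continuous on $C([0,T];L^2(\bbsd))$. Thus $u\mapsto G(f^{N;1}[u])$ is weakly continuous on $\cA$. Since $R$ is weakly lower semicontinuous, so is $\cJ_N$. It therefore attains its minimum on the weakly compact set $\cA$. \qed

\subsection{Proof of Theorem \ref{T1.1}(2)}\label{sec:3.2}

Fix $u\in\cA$ and let $f$ be any solution of \eqref{MF}. Write $\bbe_s$ for integration against $f^N(s)$, and set
\[
\eta_s:=\mu^N-f(s),\qquad
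V(s):=\sup\Big\{\bbe_s\big[\la\eta_s,\varphi\ra^2\big]:\varphi\in C^\infty(\bbsd),\ |\varphi|\le1\Big\}.
\]
Then $0\le V\le4$, and $V$ is measurable because it is a supremum of continuous functions. Every $\psi\in L^\infty(\bbsd)$ is an a.e.\ limit of smooth functions bounded by $\|\psi\|_{L^\infty}$. Since $f^N(s)$ and $f(s)$ are densities, dominated convergence gives
\begin{equation}\label{Vpsi}
\bbe_s\big[\la\eta_s,\psi\ra^2\big]\le\|\psi\|_{L^\infty}^2V(s),
\qquad\text{and in particular}\qquad
\bbe_s\big[|m[\eta_s]|^2\big]\le dV(s).
\end{equation}

\begin{lemma}\label{L:V}
With $c:=(1+\sqrt d)B\sqrt{2/\sigma}$, we have $V(t)\le\frac4Ne^{4\pi c^2t}$ for $0\le t\le T$.
\end{lemma}

\begin{proof}
Fix $t$ and a smooth $\varphi$ with $|\varphi|\le1$. For $0\le s\le t$, put
\[
\phi_s:=e^{\sigma(t-s)\Delta}\varphi,\qquad
Z_s:=\la\eta_s,\phi_s\ra,\qquad
\Phi_s:=Z_s^2-\frac1N\la\mu^N,\phi_s^2\ra.
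\]
Then $(\pa_s+\sigma\Delta)\phi_s=0$, and Lemma \ref{L:heat} gives
\begin{equation}\label{grad}
|\phi_s|\le1,\qquad|\nabla\phi_s|\le\frac1{\sqrt{2\sigma(t-s)}}\quad(s<t).
\end{equation}
By \eqref{weak}, $\frac d{ds}\la f,\phi_s\ra=\la f,v[f]\cdot\nabla\phi_s\ra$. This is bounded because $\varphi$ is smooth. Hence $Z$ and $\Phi$ are Lipschitz in $s$ with values in $C^2((\bbsd)^N)$, and both may be used in \eqref{weak} for the Liouville equation. The operator appearing there is
\[
\cD:=\pa_s+\sum_{i=1}^N\big(v[\mu^N](s,\omega_i)\cdot\nabla_{\omega_i}+\sigma\Delta_{\omega_i}\big).
\]

\noindent$\bullet$ (Estimate for $\cD Z$): Since $v[\mu^N]-v[f]=\kappa\,\bbp\, m[\eta_s]$ and $\nabla\phi_s$ is tangent to the sphere,
\begin{equation}\label{DZ}
\begin{aligned}
\cD Z_s&=\la\mu^N,v[\mu^N]\cdot\nabla\phi_s\ra-\la f,v[f]\cdot\nabla\phi_s\ra\\
&=\la\eta_s,v[f]\cdot\nabla\phi_s\ra+\la\mu^N,\kappa\nabla\phi_s\ra\cdot m[\eta_s].
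\end{aligned}
\end{equation}
The function $v[f]\cdot\nabla\phi_s$ does not depend on the particle configuration, so \eqref{Vpsi} applies to it. Both this function and the vector $\la\mu^N,\kappa\nabla\phi_s\ra$ are bounded by $B\|\nabla\phi_s\|_{L^\infty}$. Therefore
\begin{equation}\label{DZ2}
\bbe_s\big[(\cD Z_s)^2\big]^{1/2}\le\frac{(1+\sqrt d)B}{\sqrt{2\sigma(t-s)}}\,V(s)^{1/2}.
\end{equation}

\noindent$\bullet$ (Estimate for $\cD\Phi$): Using $\nabla_{\omega_i}Z_s=\frac1N\nabla\phi_s(\omega_i)$ and the chain rule, we find
\begin{align*}
\cD(Z_s^2)&=2Z_s\,\cD Z_s+\frac{2\sigma}N\la\mu^N,|\nabla\phi_s|^2\ra,\\
\cD\la\mu^N,\phi_s^2\ra&=2\la\mu^N,\phi_s\,v[\mu^N]\cdot\nabla\phi_s\ra+2\sigma\la\mu^N,|\nabla\phi_s|^2\ra.
\end{align*}
The terms containing $|\nabla\phi_s|^2$, for which the bound from \eqref{grad} is not integrable, cancel in $\cD\Phi$:
\[
\cD\Phi_s=2Z_s\,\cD Z_s-\frac2N\la\mu^N,\phi_s\,v[\mu^N]\cdot\nabla\phi_s\ra.
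\]
As $|\phi_s|\le1$, we have $\bbe_s[Z_s^2]\le V(s)$. The Cauchy--Schwarz inequality and \eqref{DZ2} bound the first term, while \eqref{vB} and \eqref{grad} bound the second. The result is
\begin{equation}\label{DPhi}
\bbe_s[\cD\Phi_s]\le\frac c{\sqrt{t-s}}\Big(V(s)+\frac1N\Big).
\end{equation}

\noindent$\bullet$ (Closing the estimate): Under $f_0^{\otimes N}$, the quantity $Z_0$ is a centered mean of $N$ independent identically distributed variables. Hence $\bbe_0[Z_0^2]\le\frac1N\la f_0,\phi_0^2\ra$, which means that $\bbe_0[\Phi_0]\le0$. At the other endpoint, $\Phi_t\ge\la\eta_t,\varphi\ra^2-\frac1N$. We insert these two bounds and \eqref{DPhi} in \eqref{weak} and take the supremum over $\varphi$:
\[
V(t)\le\frac1N+c\int_0^t\frac{V(s)+\frac1N}{\sqrt{t-s}}\,ds.
\]
Now apply Lemma \ref{L:gr} with $W=V+\frac1N$ and $a=\frac2N$.
\end{proof}

Since $f^N$ is symmetric, $\la f^{N;1}(t)-f(t),\psi\ra=\bbe_t[\la\eta_t,\psi\ra]$ for every bounded measurable $\psi$. Choosing $\psi=\operatorname{sgn}(f^{N;1}(t)-f(t))$ and using \eqref{Vpsi}, we conclude that
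\[
\|f^{N;1}(t)-f(t)\|_{L^1}\le V(t)^{1/2}\le\frac2{\sqrt N}\exp\Big(\frac{4\pi(1+\sqrt d)^2B^2T}\sigma\Big).
\]
This is assertion (2). It also shows that every solution of \eqref{MF} is the limit of the same sequence $f^{N;1}[u]$, so the solution is unique. \qed

\begin{remark}
Although it is not needed below, the rate in (2) improves to $C/N$. Let $\delta(s):=\|f^{N;1}(s)-f(s)\|_{L^1}$, and substitute $\mu^N=f+\eta_s$ in the last term of \eqref{DZ}. Two of the resulting terms are linear in $\eta_s$ and one is quadratic, so \eqref{Vpsi} and \eqref{grad} give
\[
\big|\bbe_s[\cD Z_s]\big|\le\frac B{\sqrt{2\sigma(t-s)}}\big(2\delta(s)+dV(s)\big).
\]
Since $\bbe_0[Z_0]=0$, formula \eqref{weak} and a supremum over $\varphi$ bound $\delta(t)$ by the integral of the right-hand side over $(0,t)$. Lemmas \ref{L:V} and \ref{L:gr} then yield $\delta\le C(d,B,\sigma,T)/N$. For bounded interactions in flat space, this rate is known from the hierarchy methods of \cite{La23,HR}.
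\end{remark}

\subsection{Proof of Theorem \ref{T1.1}(3)}

The main point is that the costs converge uniformly.

\begin{lemma}\label{L:unif}
We have $\varepsilon_N:=\sup_{u\in\cA}|\cJ_N(u)-\cJ(u)|\to0$ as $N\to\infty$.
\end{lemma}

\begin{proof}
Take $X=\bbsd$ and $\rho_0=f_0$ in Lemma \ref{L:comp}. The set $\cK:=\{\rho[b]:b\in\cB_B\}$ is compact in $C([0,T];L^2(\bbsd))$, and by \eqref{vB} it contains every $f[u]$.

It also contains every $g=f^{N;1}[u]$. Indeed, $g$ inherits from $f^N$ the regularity required of a solution, and $g(0)=f_0$. Integrating \eqref{LV} over $\omega_2,\dots,\omega_N$ gives
\[
\pa_tg+\nabla\cdot F=\sigma\Delta g,\qquad
F(t,\omega_1):=\int_{(\bbsd)^{N-1}}v[\mu^N](t,\omega_1)f^N\,d\omega_2\cdots d\omega_N.
\]
The field $F$ is tangent, and $|F|\le Bg$ by \eqref{vB}. Hence $g=\rho[b]$ for $b:=F/g\in\cB_B$, where $b:=0$ on $\{g=0\}$.

Now let $(u_N)$ be any sequence in $\cA$. Every subsequence has a further subsequence along which both $f^{N;1}[u_N]$ and $f[u_N]$ converge in $\cK$. The two limits coincide by assertion (2), whose constant does not depend on the control. As $G$ is continuous,
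\[
\cJ_N(u_N)-\cJ(u_N)=G(f^{N;1}[u_N])-G(f[u_N])\longrightarrow0.
\]
Since $(u_N)$ was arbitrary, $\varepsilon_N\to0$.
\end{proof}

By Section \ref{sec:3.1} and Lemma \ref{L:unif}, $\cJ$ is a uniform limit of weakly lower semicontinuous functionals on $\cA$, so it is weakly lower semicontinuous. If $u^N$ minimizes $\cJ_N$, then for every $u\in\cA$,
\[
\cJ(u^N)\le\cJ_N(u^N)+\varepsilon_N\le\cJ_N(u)+\varepsilon_N\le\cJ(u)+2\varepsilon_N.
\]
The sequence $(u^N)$ has weak accumulation points because $\cA$ is weakly compact. If $u^{N_k}\rightharpoonup\bar u$, then $\bar u\in\cA$ and
\[
\cJ(\bar u)\le\liminf_{k\to\infty}\cJ(u^{N_k})\le\cJ(u)\qquad\text{for every }u\in\cA.
\]
Thus $\bar u$ minimizes $\cJ$. Finally, $|\min_\cA\cJ_N-\min_\cA\cJ|\le\varepsilon_N\to0$, and Theorem \ref{T1.1} is proved. \qed

\end{document}
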